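# Offline Reinforcement Learning: Time Symmetry Lifts the Barrier for Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Krishnamurthy, Simchi-Levi and Xu showed that realizability and concentrability do not suffice for offline reinforcement learning from single transitions, and asked whether trajectories help. The known positive answers require the value functions of all policies to be linear. We show that realizability of $Q^\star$ alone, in an arbitrary finite class, suffices when the log has a time symmetry.

For every MDP and logging policy satisfying concentrability, our algorithm has suboptimality of order $\sqrt{\log|\mathcal F|/n}+\sqrt\sigma$, up to polynomial factors in the horizon and the coverage. Here $\sigma$ measures how different a logged transition looks when played backwards. Under detailed balance, $\sigma$ is zero in equilibrium. From any other start it decays inversely with the trajectory length, with no mixing assumption. A second symmetry, the rotation of closed loops, gives polynomial sample complexity for irreversible logs that diffuse in any fixed dimension.

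Two lower bounds complement these results. Under exact detailed balance, single transitions require superpolynomially many samples, although pairs of consecutive transitions require polynomially many. Trajectories of any length also fail when forward and backward probabilities may differ by a factor $1+\eta$, for a polynomially small $\eta$.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be learned from logged experience. In supervised learning it is enough that the function class contains the target and that the data covers the test distribution. The RL analogues of these conditions are *realizability* and *concentrability*. Chen and Jiang (2019) conjectured that they do not suffice, and Foster et al. (2022) proved this.

Their construction hides two kinds of states that have equal values and different dynamics. The Bellman error of a wrong value function has opposite signs on the two kinds, so it averages to zero. Two independent successors of one state would expose the error, but a log from a large state space seems to contain only one. This is the *double sampling* problem (Baird, 1995).

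Foster et al. asked whether trajectory data removes the obstruction. In the worst case it does not (Jia et al., 2024; Liu et al., 2026). It does if the $Q$-function of every policy is linear in known features (Tkachuk et al., 2024), which is far stronger than realizability. We ask when the trajectory itself can supply the missing sample.

**Contributions.** We identify two mechanisms.

- If the log is reversible, the *predecessor* of a state is a second, independent successor. This needs no state to be visited twice.
- If the log returns to a state after a long time, its earlier exit is a second successor. Conditioning on the return biases that exit, but rotating the loop shows that the bias is small.

Both mechanisms give guarantees for general function classes, without Bellman completeness, density ratio models, or resets. We then show that the first needs both consecutive transitions and near-exact reversibility.

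### 1.1 Offline Reinforcement Learning Setting

**Markov decision processes.** Let $M=(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ be a finite discounted MDP with rewards $R(s,a)\in[0,1]$, and put $H=1/(1-\gamma)$. We write $J(\pi)$ for the expected discounted return from $d_0$, and $\pi^\star,V^\star,Q^\star$ for the optimal policy and values. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_af(s,a)$, let $\pi_f$ be a greedy policy, and let
$$\mathcal Tf(s,a)=R(s,a)+\gamma\,\mathbb E_{x\sim P(s,a)}V_f(x).$$

**Offline policy learning.** The learner receives $n$ independent trajectories
$$(s_0,a_0,r_0,\dots,s_T,a_T,r_T,s_{T+1}),\qquad s_0\sim d_0,\quad a_t\sim\pi_b(s_t).$$
Here $T\ge1$ and the logging policy $\pi_b$ is unknown. Thus $T=1$ means two consecutive transitions. Let $\rho_t$ be the law of $s_t$. The data distribution is $\mu(s,a)=\frac1T\sum_{t=1}^T\rho_t(s)\pi_b(a\mid s)$. The log is *stationary* if $\rho_1=\rho_0$.

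We use the two conditions of Foster et al.

- **Realizability.** The learner has a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$ with $Q^\star\in\mathcal F$.
- **Concentrability.** Every admissible $\nu$ satisfies $\nu\le C\mu$. A distribution is admissible if it is the law of $(s_h,a_h)$ for some $h\ge0$ under some, possibly non-stationary, policy.

**Reversibility.** Fix a known involution $a\mapsto a^\dagger$ of $\mathcal A$, such as the identity or the map exchanging "left" and "right". The forward and backward laws of the log are
$$\Phi^+(s,a,x)=\mu(s,a)P(x\mid s,a),\qquad \Phi^-(s,a,x)=\frac1T\sum_{t=1}^T\mathbb P(s_t=s,\ a_{t-1}=a^\dagger,\ s_{t-1}=x).$$
The *irreversibility* of the log is
$$\sigma=\sum_{s,a,x}\Big(\sqrt{\Phi^+(s,a,x)}-\sqrt{\Phi^-(s,a,x)}\Big)^2 .$$
The log is *$\eta$-reversible* if $|\Phi^--\Phi^+|\le\eta\Phi^+$ pointwise. It satisfies *detailed balance* if, for some positive distribution $m$ and all $s,a,x$,
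$$m(s)\pi_b(a\mid s)P(x\mid s,a)=m(x)\pi_b(a^\dagger\mid x)P(s\mid x,a^\dagger).\tag{1}$$
Equivalently, the log is a random walk on a weighted undirected graph whose edges carry action labels. The learner knows neither the graph nor $m$.

### 1.2 Main Results

Our first result places no structural condition on the MDP beyond concentrability.

**Theorem 1.1 (Main theorem).** *Assume realizability and concentrability. There is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi$ with*
$$J(\pi^\star)-J(\hat\pi)\ \lesssim\ C^2H^3\sqrt{\frac{\log(3|\mathcal F|/\delta)}{n}}\ +\ CH^2\sqrt\sigma .$$
*Moreover:*

1. *Under detailed balance, $\sigma\le\mathrm{KL}(d_0\|m)/T$.*
2. *If the log is $\eta$-reversible with $\eta\le1/(4CH)$, the second term can be omitted.*

In equilibrium ($d_0=m$), it suffices to have $O(C^4H^6\varepsilon^{-2}\log(3|\mathcal F|/\delta))$ pairs of consecutive transitions, whatever the number of states. From any other start, the same number of trajectories suffices once $T\gtrsim C^2H^4\varepsilon^{-2}\mathrm{KL}(d_0\|m)$. For uniform $m$ this divergence is at most $\log|\mathcal S|$. The mixing time does not appear and may be infinite.

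**Logs that are not reversible.** Our second result uses returns instead of reversal. Let $K$ be the transition kernel of the logged pairs $z_t=(s_t,a_t)$.

**Theorem 1.2 (Diffusive logs).** *Assume realizability, concentrability and a stationary log. Suppose that for some $B\ge1$ and $q>0$, every pair $z$ satisfies*
$$\mu(z)\le \frac{B}{|\mathcal S||\mathcal A|}\qquad\text{and}\qquad q\le K^T(z,z)\le Bq.$$
*There is an algorithm that, with probability at least $1-\delta$, returns $\hat\pi$ with*
$$J(\pi^\star)-J(\hat\pi)\ \lesssim\ \frac{CH^3}{q}\sqrt{\frac{\log(3|\mathcal F|/\delta)}{n}}\ +\ BH^2\sqrt{\frac{C\log(1/q)}{T}} .$$

Diffusion in dimension $d$ has $q\gtrsim T^{-d/2}$. For each fixed $d$, the sample complexity is then polynomial and independent of $|\mathcal S|$. This includes the transient dimensions $d\ge3$.

**Lower bounds.** Our third result shows that both ingredients of Theorem 1.1 matter.

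**Theorem 1.3 (Lower bounds).** *Let $L\ge2$ be an integer and $\eta\in(0,1]$. There are two families of MDPs, $\mathcal M_{\rm rev}$ and $\mathcal M_\eta$, with common $\mathcal F,\pi_b,d_0$, such that*
$$|\mathcal A|=|\mathcal F|=2,\qquad H=O(L^2/\eta^2),\qquad|\mathcal S|=O(4^LH).$$
*In every instance the log is stationary, realizability holds, and $C=O(H^3)$. For an absolute constant $c>0$:*

1. *Every instance in $\mathcal M_{\rm rev}$ satisfies detailed balance with $m=d_0$. Any algorithm given at most $2^{L-1}$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$ has $J(\pi^\star)-\mathbb EJ(\hat\pi)\ge c\eta$ on some instance.*
2. *Every instance in $\mathcal M_\eta$ is $\eta$-reversible. Any algorithm given $n$ trajectories with $n(T+2)\le2^L$ has $J(\pi^\star)-\mathbb EJ(\hat\pi)\ge c\eta$ on some instance.*

Take $\eta=1$ in the first part. Constant accuracy then costs $2^{\Omega(\sqrt H)}$ single transitions, but only $\mathrm{poly}(H)$ pairs of consecutive transitions.

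Take $\eta=1/L$ in the second part. Then $\eta=O(H^{-1/4})$ already forces $2^{\Omega(H^{1/4})}$ samples, while $\eta\le1/(4CH)$ is harmless. So the irreversibility that can be tolerated is inverse polynomial in the problem parameters.

### 1.3 Related Work

**Lower bounds.** Sutton and Barto (2018, §11.6) show that the Bellman error cannot be identified when states are seen only through features. Foster et al. (2022) give lower bounds for single transitions with fully observed states. Jia et al. (2024) treat policy evaluation from trajectories, and Liu et al. (2026) treat optimization from trajectories under single-policy coverage.

Our construction takes the planted subsets and the geometrically decaying levels from Foster et al. From Jia et al. it takes the idea of carrying hidden information along a stretch that the logger rarely completes. The new requirement is that every move be reversible while concentrability still holds for all policies.

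**Upper bounds.** General function classes can be handled under Bellman completeness (Munos and Szepesvári, 2008; Chen and Jiang, 2019), a relaxation of it (Zanette, 2023), realizable density ratios (Xie and Jiang, 2020), or pushforward concentrability (Xie and Jiang, 2021). Trajectories are exploited under linear all-policy realizability by Tkachuk et al. (2024, 2026).

Our selection rule is a pairwise tournament, following Xie and Jiang (2021); see also van der Laan et al. (2026). Instruments for the Bellman equation go back to Bradtke and Barto (1996), and Uehara et al. (2023) use the history as an instrument in partially observed problems.

**Second samples and reversibility.** The closest idea is that of Zhu and Ying (2020), who approximate a second successor by borrowing a future increment. This requires smooth dynamics on a vector space. Ollivier (2018) shows that on-policy temporal difference learning is a gradient method for reversible chains. Cheng et al. (2023) use time reversal empirically in offline RL.

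The identity behind Lemma 2.2 is the classical entropy production formula (Schnakenberg, 1976). Lemma 2.3 is in the spirit of the entropy method for random walks (Benjamini et al., 2015). We are not aware of earlier guarantees for off-policy control from realizability that use either symmetry.

### 1.4 Preliminaries

The symbol $\lesssim$ hides absolute constants. We write $\|g\|_\nu^2=\mathbb E_\nu g^2$, and $\|u\|^2=\mathbb Eu^2$ for a random variable $u$. The average over the $n$ trajectories is $\widehat{\mathbb E}$. For nonnegative measures, let $D_{\rm H}^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. For probability measures, $D_{\rm H}^2\le\mathrm{KL}$.

## 2 A Second Sample from the Past

This section presents the algorithm and derives Theorems 1.1 and 1.2 from one guarantee. Supporting proofs are in Appendices A and B.

### 2.1 Algorithm: Proxy Successors and a Tournament

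For each trajectory, draw a time $t$ uniformly from $\{1,\dots,T\}$, independently of the data. For a stationary log we may instead take $t=T$. In both cases $(s_t,a_t)\sim\mu$.

A *proxy* consists of a time $t'\le t$ determined by $t$, and a weight $\omega\in[0,1]$ computed from $(t,s_0,a_0,\dots,s_t,a_t)$. The state $s_{t'}$ will stand in for a second successor. Define
$$\Psi(s,a,x)=\mathbb E\big[\omega\,\mathbf 1\{s_t=s,\ a_t=a,\ s_{t'}=x\}\big].$$
The proxy is *$(p,\zeta)$-accurate* if $D_{\rm H}^2(\Psi,\kappa\Phi^+)\le\zeta$ for some function $\kappa:\mathcal S\times\mathcal A\to[p,1]$.

For a proxy and $f,g\in\mathcal F$, set
$$\delta_f=f(s_t,a_t)-r_t-\gamma V_f(s_{t+1}),\qquad u_{f,g}=\omega\big[(f-g)(s_t,a_t)-\gamma(V_f-V_g)(s_{t'})\big].$$
Given a finite set $\Omega$ of proxies, the algorithm returns $\hat\pi=\pi_{\hat f}$, where
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F,\ (\omega,t')\in\Omega}\ \frac{\widehat{\mathbb E}[u_{f,g}\,\delta_f]}{\big(\widehat{\mathbb E}[u_{f,g}^2]\big)^{1/2}}\tag{2}$$
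and $0/0=0$. It has no tuning parameters.

**Proposition 2.1.** *Assume realizability and concentrability, and suppose $\Omega$ contains a $(p,\zeta)$-accurate proxy. With probability at least $1-\delta$,*
$$J(\pi^\star)-J(\hat\pi)\lesssim\frac{CH^3}{p}\sqrt{\frac{\log(3|\mathcal F||\Omega|/\delta)}n}+H^2\sqrt{\frac{C\zeta}p}.$$
*The second term can be omitted if this proxy satisfies $|\Psi-\kappa\Phi^+|\le\eta\kappa\Phi^+$ with $\eta\le\sqrt{p/C}/(4H)$.*

### 2.2 Intuition Behind the Algorithm

The statistic $u_{f,g}$ is fixed before $s_{t+1}$ is drawn. It is therefore uncorrelated with $\delta_{Q^\star}$, and $Q^\star$ has a small score in every MDP.

Now take a wrong $f$ and let $g=Q^\star$. If $s_{t'}$ is distributed like a successor, then $\delta_f$ and the bracket in $u_{f,g}$ are conditionally independent estimates of the same Bellman error $(f-\mathcal Tf)(s_t,a_t)$. Their product estimates its square. Errors of opposite signs on hidden subsets of states can no longer cancel.

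### 2.3 Proofs of Theorems 1.1 and 1.2

We need one entropy bound for each symmetry.

**Lemma 2.2 (Reversal).** *Under (1), $\sigma\le\mathrm{KL}(d_0\|m)/T$.*

**Lemma 2.3 (Rotation).** *Suppose $K^T(z,z)\ge q>0$ for all $z$. Let $P^\circ(\cdot\mid z)$ be the law of $s_1$ given $z_0=z_T=z$. Then*
$$\sum_zK^T(z,z)\,\mathrm{KL}\big(P^\circ(\cdot\mid z)\,\|\,P(\cdot\mid z)\big)\le\frac{\log(1/q)}T\sum_zK^T(z,z).$$

**Proof of Theorem 1.1.** Following $\pi_b$ until time $t$ and then playing $a$ gives an admissible distribution, so $\rho_t(s)\le C\mu(s,a)$. Averaging over $t$ shows that $\pi_b(a\mid s)\ge1/C$ at every state of positive mass under $\mu$.

Draw $t$ uniformly, and use the proxy $t'=t-1$, $\omega=\mathbf 1\{a_{t-1}=a_t^\dagger\}$. Given $s_t$, the action $a_t$ is independent of the past. Hence
$$\Psi(s,a,x)=\pi_b(a\mid s)\,\Phi^-(s,a,x).$$
Take $\kappa=\pi_b$, with $\kappa=1$ at states of zero mass. The proxy is then $(1/C,\sigma)$-accurate. Proposition 2.1 gives the main bound and part 2. Part 1 is Lemma 2.2. ∎

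**Proof of Theorem 1.2.** Take $t=T$, $t'=1$ and $\omega=\mathbf 1\{z_0=z_T\}$. With $\kappa(z)=K^T(z,z)$, we have $\Psi(z,x)=\mu(z)\kappa(z)P^\circ(x\mid z)$. By Lemma 2.3,
$$D_{\rm H}^2(\Psi,\kappa\Phi^+)\le\frac{B}{|\mathcal S||\mathcal A|}\cdot\frac{\log(1/q)}T\cdot|\mathcal S||\mathcal A|\,Bq=\frac{B^2q\log(1/q)}T.$$
Apply Proposition 2.1 with $p=q$. ∎

### 2.4 Discussion

**An agent in a reversible background.** Let $s=(x,y)$, where $x$ takes $k$ values and $y$ follows an uncontrolled reversible chain in equilibrium. The background $y$ could be a spin system with exponentially many configurations. Let $x$ move by any kernel satisfying
$$P(x'\mid x,a,y,y')=P(x\mid x',a^\dagger,y',y).$$
Start $x$ uniformly and log uniformly random actions. Then (1) holds with $m=d_0$. No policy changes the law of $y$, so $C\le k|\mathcal A|$. Theorem 1.1 applies however the motion depends on the background.

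**An agent in a diffusing background.** Now let $y$ be a mean-zero, irreducible, aperiodic random walk on $\mathbb Z^d$ with a fixed finite step distribution, wrapped onto a torus of any size. The steps need not be symmetric. Suppose the log is stationary, and each value of $(x_{t+1},a_{t+1})$ has probability at least $b$ given $(s_t,a_t,y_{t+1})$.

Theorem 1.2 applies with $C=B=1/b$ and $q=b\,\mathbb P(y_T=y_0)$. By the local limit theorem, $q$ is at least of order $bT^{-d/2}$ for large $T$.

**Comparison with earlier conditions.** Neither example constrains the Bellman backups of $\mathcal F$. If $y$ is uniform on a set $\mathcal Y$ and has at most $D$ successors, the pushforward concentrability is at least $|\mathcal Y|/D$. More generally, Theorem 1.3 shows that no method using independent single transitions can attain Theorem 1.1.

### 2.5 Extensions

- *Strongly irreversible logs.* Suppose $\Phi^+\le B\Phi^-$, and a finite class $\mathcal W$ of $[0,B]$-valued functions contains $\Phi^+/\Phi^-$. Use $t'=t-1$ and the weights
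$$\omega=\mathbf 1\{a_{t-1}=a_t^\dagger\}\,w(s_t,a_t,s_{t-1})/B,\qquad w\in\mathcal W.$$
The correct $w$ gives $\Psi=\pi_b\Phi^+/B$. The suboptimality is therefore $O\big(BC^2H^3\sqrt{\log(3|\mathcal F||\mathcal W|/\delta)/n}\big)$. The one extra function does not depend on the rewards, on $\mathcal F$, or on a target policy.

- *No inverse actions.* Suppose the log is stationary and only its state sequence is reversible. Let $I(a\mid s,x)=\mathbb P(a_t=a\mid s_t=s,s_{t+1}=x)$ be the inverse dynamics. With $t'=t-1$, the weight $\omega=I(a_t\mid s_t,s_{t-1})$ gives $\Psi=\pi_b\Phi^+$. So a finite class containing $I$ can replace the involution.

- *Validation without realizability.* Suppose $\sigma=0$. For any $f$ and $\pi$, put $\delta^\pm=f(s_t,a_t)-r_t-\gamma f(s_{t\pm1},\pi)$, and let $\mathcal T^\pi$ be the Bellman operator of $\pi$. Conditioning on the history up to $a_t$ gives
$$\mathbb E\big[\mathbf 1\{a_{t-1}=a_t^\dagger\}\,\delta^+\delta^-\big]=\mathbb E_\mu\big[\pi_b\,(f-\mathcal T^\pi f)^2\big].$$
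Held-out data thus gives an unbiased estimate of this weighted squared Bellman error for any candidate.

## 3 Proof Overview for Theorem 1.3

The construction is a ladder whose levels have geometrically decreasing mass. Two hypotheses assign different rewards to the top of the ladder, which the log almost never visits. Each level is a corridor ending in a *junction*, from which the forward action moves one level up or down.

Corridor states carry a hidden bit. Averaged over the bit, a junction drifts upward, so the reward at the top affects the values at the bottom. An agent arriving from another junction, however, always carries the bit $-1$, for which the drift is downward. No policy can therefore move much mass to the top. A small bit-dependent leak into two hub states makes the values independent of the bit.

Reversibility creates a difficulty, because a policy could undo its downward steps. We prevent this by making the backward action fall into a hub with high probability. The same device keeps the logger from traversing a whole corridor, which would reveal the bit at the junction.

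In $\mathcal M_{\rm rev}$, the backward action exactly reverses the forward one. A single transition reveals only flows summed over the bit, and these agree under the two hypotheses. In $\mathcal M_\eta$, we make one change: a junction entered backwards receives a uniform bit. This alters each flow by a factor of at most $1+\eta$, and it hides the bit from the entire past.

## 4 Conclusion

Realizability and concentrability suffice for offline RL from trajectories that are nearly reversible or diffusive. Such trajectories already contain a second successor, which is lost when they are split into single transitions.

Several gaps remain. The two thresholds for $\eta$ match only up to a polynomial, and we have not optimized the powers of $C$ and $H$. Away from equilibrium, $C$ is measured against the time-averaged data distribution and can grow with $T$. We have not shown that the dependence on $\mathrm{KL}(d_0\|m)$ is necessary. Finally, (2) enumerates pairs of functions, so our guarantees are statistical rather than computational.

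## References

- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- P. Cheng et al. Look beneath the surface: Exploiting fundamental symmetry for sample-efficient offline RL. NeurIPS, 2023.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022. arXiv:2111.10919.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
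- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
- Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.
- J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Reviews of Modern Physics*, 1976.
- R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*, 2nd edition. MIT Press, 2018.
- V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.
- V. Tkachuk, C. Szepesvári, X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. COLT, 2026.
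- M. Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS, 2023.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- T. Xie, N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- A. Zanette. When is realizability sufficient for off-policy reinforcement learning? ICML, 2023.
- Y. Zhu, L. Ying. Borrowing from the future: An attempt to address double sampling. MSML, 2020.

# Part I: Proofs for Theorems 1.1 and 1.2

## A Proof of Proposition 2.1

For $f\in\mathcal F$, write
$$e=f-\mathcal Tf,\qquad\Delta(s)=\max_a|f-Q^\star|(s,a),\qquad D(s,a,x)=(f-Q^\star)(s,a)-\gamma(V_f-V^\star)(x).$$
Then $|e|\le H$, $|\delta_f|\le H$, and $|D(s,a,x)|\le\Delta(s)+\Delta(x)\le2H$. Since $Q^\star=\mathcal TQ^\star$,
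$$\sum_xP(x\mid s,a)D(s,a,x)=e(s,a).\tag{3}$$

### A.1 Error Propagation

The next lemma is standard (Munos and Szepesvári, 2008; Xie and Jiang, 2020).

**Lemma A.1.** *For all $t\ge0$, $\|\Delta\|_{\rho_t}\le H\sqrt C\|e\|_\mu$. Also, $J(\pi^\star)-J(\pi_f)\le2H\sqrt C\|e\|_\mu$.*

**Proof.** We have $|f-Q^\star|(s,a)\le|e(s,a)|+\gamma\mathbb E_{x\sim P(s,a)}\Delta(x)$. Let $\pi'$ choose an action attaining $\Delta(s)$. Iterating gives
$$\Delta(s)\le\sum_{j\ge0}\gamma^j\,\mathbb E^{\pi'}\big[|e(s_j,a_j)|\ \big|\ s_0=s\big].$$
Running $\pi_b$ for $t$ steps and then $\pi'$ produces admissible distributions. The first claim follows from the Minkowski and Jensen inequalities and concentrability.

For any $\pi$, telescoping gives
$$\sum_{j\ge0}\gamma^j\,\mathbb E^\pi e(s_j,a_j)=\mathbb E_{d_0}V_f-J(\pi)-\sum_{j\ge0}\gamma^j\,\mathbb E^\pi\big[V_f(s_j)-f(s_j,a_j)\big].$$
The last sum is nonnegative, and it vanishes for $\pi=\pi_f$. Hence
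$$J(\pi^\star)-J(\pi_f)\le\sum_{j\ge0}\gamma^j\big(\mathbb E^{\pi_f}e(s_j,a_j)-\mathbb E^{\pi^\star}e(s_j,a_j)\big).$$
Each expectation is at most $\sqrt C\|e\|_\mu$ in absolute value. ∎

### A.2 The Score of a Wrong Function

Fix the accurate proxy. Put
$$u_f=u_{f,Q^\star}=\omega D(s_t,a_t,s_{t'}),\qquad\Gamma_f=\mathbb E[u_f\delta_f],\qquad\mathcal E_f^2=\mathbb E_\mu[\kappa e^2].$$
Note that $\mathcal E_f^2\ge p\|e\|_\mu^2$. The laws of $s_t$, $s_{t'}$ and $s_{t+1}$ are mixtures of the $\rho_j$. Lemma A.1 therefore gives
$$\max\{\|u_f\|,\ \|D\|_{\Phi^+}\}\le2H\sqrt{C/p}\;\mathcal E_f.\tag{4}$$

**Lemma A.2.** *We have $\Gamma_f\ge\mathcal E_f^2/2-10H^2\zeta$. Under the pointwise condition of Proposition 2.1, $\Gamma_f\ge\mathcal E_f^2/2$.*

**Proof.** Given $t$ and the history up to $a_t$, the mean of $\delta_f$ is $e(s_t,a_t)$. Thus $\Gamma_f=\sum\Psi eD$, where the sum is over $(s,a,x)$. By (3), $\sum\kappa\Phi^+eD=\mathcal E_f^2$.

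Put $y=\sqrt\Psi-\sqrt{\kappa\Phi^+}$. Then $\sum y^2\le\zeta$ and $\Psi-\kappa\Phi^+=2y\sqrt{\kappa\Phi^+}+y^2$. By Cauchy–Schwarz,
$$|\Gamma_f-\mathcal E_f^2|\le4H\sqrt\zeta\,\mathcal E_f+2H^2\zeta\le\mathcal E_f^2/2+10H^2\zeta.$$

Under the pointwise condition, Cauchy–Schwarz, $\kappa\le1$ and (4) give
$$|\Gamma_f-\mathcal E_f^2|\le\eta\sum\kappa\Phi^+|eD|\le\eta\,\mathcal E_f\|D\|_{\Phi^+}\le2\eta H\sqrt{C/p}\;\mathcal E_f^2\le\mathcal E_f^2/2.\qquad∎$$

### A.3 Completing the Proof

Let $\epsilon_n=\sqrt{\log(3|\mathcal F||\Omega|/\delta)/n}$. In every trajectory, condition on $t$ and the history up to $a_t$. The values $u_{Q^\star,g}$ are then fixed. The $n$ values of $\delta_{Q^\star}$ are independent, centered, and lie in intervals of length $H$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, every ratio in (2) with $f=Q^\star$ is at most $H\epsilon_n$. On this event,
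$$\widehat{\mathbb E}[u_{\hat f}\delta_{\hat f}]\le H\epsilon_n\big(\widehat{\mathbb E}u_{\hat f}^2\big)^{1/2}.$$

By Bernstein's inequality, with probability at least $1-2\delta/3$, every $f\in\mathcal F$ satisfies
$$\Gamma_f-\widehat{\mathbb E}[u_f\delta_f]\lesssim H\|u_f\|\epsilon_n+H^2\epsilon_n^2,\qquad\widehat{\mathbb E}u_f^2\lesssim\|u_f\|^2+H^2\epsilon_n^2.$$
Together these give $\Gamma_{\hat f}\lesssim H\|u_{\hat f}\|\epsilon_n+H^2\epsilon_n^2$. By (4) and Lemma A.2,
$$\mathcal E_{\hat f}^2\lesssim H^2\sqrt{C/p}\;\epsilon_n\,\mathcal E_{\hat f}+H^2\epsilon_n^2+H^2\zeta.$$
Therefore $\mathcal E_{\hat f}\lesssim H^2\sqrt{C/p}\,\epsilon_n+H\sqrt\zeta$. Under the pointwise condition, the terms containing $\zeta$ are absent. Lemma A.1 bounds the suboptimality by $2H\sqrt{C/p}\,\mathcal E_{\hat f}$, which proves the proposition. ∎

## B Proofs of Lemmas 2.2 and 2.3

**Proof of Lemma 2.2.** Let $c(s,a,x)$ be the common value in (1), and put $h_t=\rho_t/m$. The laws $\Phi^\pm$ are the averages over $t=1,\dots,T$ of
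$$\Phi_t^+(s,a,x)=h_t(s)\,c(s,a,x),\qquad\Phi_t^-(s,a,x)=h_{t-1}(x)\,c(s,a,x).$$
Under $\Phi_t^-$ we have $x\sim\rho_{t-1}$ and $s\sim\rho_t$. Therefore
$$\mathrm{KL}(\Phi_t^-\|\Phi_t^+)=\mathbb E_{\rho_{t-1}}\log h_{t-1}-\mathbb E_{\rho_t}\log h_t=\mathrm{KL}(\rho_{t-1}\|m)-\mathrm{KL}(\rho_t\|m).$$
Joint convexity and telescoping give $\sigma\le\mathrm{KL}(\Phi^-\|\Phi^+)\le\mathrm{KL}(d_0\|m)/T$. ∎

**Proof of Lemma 2.3.** Let $\mathbb L$ be the law on closed paths $(z_0,\dots,z_T)$, with $z_T=z_0$, that is proportional to $\prod_{j<T}K(z_j,z_{j+1})$. It is invariant under cyclic rotation, and $\mathbb L(z_0=z)$ is proportional to $K^T(z,z)$.

Given $z_0$, the law $\mathbb L$ is the chain conditioned on an event of probability $K^T(z_0,z_0)\ge q$. Its divergence from the unconditioned chain is therefore at most $\log(1/q)$. By the chain rule,
$$\sum_{j=0}^{T-1}\mathbb E_{\mathbb L}\,\mathrm{KL}\big(\mathbb L(z_{j+1}=\cdot\mid z_0,\dots,z_j)\,\|\,K(z_j,\cdot)\big)\le\log(1/q).$$
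By convexity, conditioning on $z_j$ alone can only decrease the $j$th term. The resulting $T$ terms are equal by rotation invariance. So the term $j=0$ is at most $\log(1/q)/T$. Passing from $z_1$ to its state $s_1$ does not increase the divergence. ∎

# Part II: Proofs for Theorem 1.3

## C Lower Bound Construction

**Parameters.** Set
$$v=\frac\eta{10},\qquad\xi=\frac\eta{128},\qquad N=\lceil L/v\rceil,\qquad k=L+1,\qquad\lambda=\frac v{2N},\qquad H=\frac{k+1}\lambda,$$
and $\gamma=1-1/H$. Let $\beta=\frac{1+2v}{1-2v}$, so that $e^{4v}\le\beta\le3/2$.

**Latent states.** The *ladder states* are a top state $Z$ and the triples $(l,j,b)$, with level $0\le l<N$, position $0\le j\le k$ and bit $b\in\{\pm1\}$. Their number $n_0$ is at most $H$. Their weights are $w(l,j,b)=\beta^{-l}$ and $w(Z)=\beta^{-N}$.

Put $E_l=(l,0,-1)$ for $l<N$, and $E_N=Z$. The states $(l,k,b)$ are the *junctions*. There are three further states: the hubs $X,Y$ and a decision state $o$.

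The actions are $\rightarrow$ and $\leftarrow$, and $\dagger$ exchanges them. The hypothesis is a sign $i\in\{\pm1\}$.

**Flows.** Let $U=16Hn_0$. Define a matrix $c$ whose nonzero entries are as follows.

- *Corridors.* For $j<k$, $c\big((l,j,b),(l,j+1,b)\big)=\beta^{-l}$.
- *Junctions.* Let $q_b=\frac12+v+2vb$. The row of $(l,k,b)$ is $\beta^{-l}$ times the distribution
$$E_{l+1}:\ (1-\lambda)q_b,\qquad E_{\max(l-1,0)}:\ (1-\lambda)(1-q_b),\qquad X:\ \lambda(\tfrac12-b\chi_l),\qquad Y:\ \lambda(\tfrac12+b\chi_l).$$
The numbers $\chi_l$ are chosen in (5).
- *Top.* $c(Z,X)=c(Z,Y)=w(Z)/2$.
- *Hubs.* $c(X,z)=c(Y,z)=16w(z)$ for every ladder state $z$. The four entries within $\{X,Y\}$ equal $U$.
- *Decision state.* $c(o,o)=c(o,E_0)=U$.

Let $\bar c$ be obtained by replacing the two junction rows of each level by their average. It does not depend on the $\chi_l$, and it has the same row and column sums as $c$.

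**Dynamics and logging.** Take $c'=c$ for $\mathcal M_{\rm rev}$ and $c'=\bar c$ for $\mathcal M_\eta$. Let $\Lambda=2\sum_{z,x}c(z,x)$. Since $6U\le\sum c\le6U+33n_0$, we have $12U\le\Lambda\le14U$. Define
$$\Phi^+(z,\rightarrow,x)=c(z,x)/\Lambda,\qquad\Phi^+(z,\leftarrow,x)=c'(x,z)/\Lambda.$$
Factor this law as $m(z)\pi_b(a\mid z)P(x\mid z,a)$, and set $d_0=m$.

Since $c$ and $c'$ have the same row and column sums, the flow into each state equals the flow out of it. The log is therefore stationary. Neither $m$ nor $\pi_b$ depends on $i$, and at positions $j\ge1$ neither depends on the bit. Also $m(o)=3U/\Lambda\ge1/5$.

**Rewards.** The action $\rightarrow$ pays $\frac58$ at $X$, $\frac38$ at $Y$, $\frac12+i\xi$ at $Z$, and $\frac12$ elsewhere. The action $\leftarrow$ pays $\frac12$ at $o$ and $0$ elsewhere.

**Choice of $\chi_l$.** Let $\bar P$ be the row normalization of $\bar c$, on the states other than $o$. Let $G(z)$ be the expected discounted number of visits to $Z$ under $\bar P$, starting from $z$. Then $G$ does not depend on the bit, and $G(X)=G(Y)$. Write $G_l=G(E_l)$.

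**Lemma C.1.** *We have $0\le G\le2$ and $G_0\ge\frac12$. For $l<N$, $|G_{l+1}-G_l|\le2\lambda/v$.*

**Proof.** The chain visits $Z$ at most once before reaching a hub, and at most once per later departure from the hubs. The probability of a departure at any given step is at most $16n_0/(2U)\le1/H$. So $G\le1+\sum_t\gamma^t/H=2$.

A pass through a level takes $k+1$ steps. It ends in a hub with probability $\lambda$. Otherwise the level follows a walk that moves up with probability $\frac12+v$ and is held at $0$ from below. This walk has drift at least $2v$. By optional stopping, the number $\tau$ of its steps from $l$ to $l+1$ has mean at most $1/(2v)$.

Since $\gamma^{k+1}\ge1-\lambda$, the discounted probability of reaching $E_{l+1}$ from $E_l$ before a hub is
$$\theta_l=\mathbb E\big[((1-\lambda)\gamma^{k+1})^\tau\big]\ge1-2\lambda\,\mathbb E\tau\ge1-\frac\lambda v=1-\frac1{2N}.$$
Now $G_l=\theta_lG_{l+1}+\theta_l'G(X)$ for some $0\le\theta_l'\le1-\theta_l$. This gives $|G_{l+1}-G_l|\le2(1-\theta_l)\le2\lambda/v$. Since $G_N\ge1$, it also gives $G_0\ge\prod_l\theta_l\ge\frac12$. ∎

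We set
$$\chi_l=\frac{8(1-\lambda)v}{\lambda}\;i\xi\,\big(G_{l+1}-G_{\max(l-1,0)}\big).\tag{5}$$
By Lemma C.1, $|\chi_l|\le32\xi=\eta/4$. The junction rows are therefore valid distributions.

**Observed states.** For $j\ge1$, the two states $(l,j,\pm1)$ share a *hidden color* $(l,j)$. Every other latent state has a *visible color* of its own.

Replace each latent state by $W=8\cdot4^L$ copies. The copy is drawn uniformly and independently at every step. For each color, fix a set of names, and assign the names to the copies of that color by a bijection.

Each family consists of the MDPs obtained from both signs $i$ and all choices of bijections. The learner sees names, whose colors it knows. The distributions $\pi_b$ and $d_0$ on names are the same in all instances. The bounds $H=O(L^2/\eta^2)$ and $|\mathcal S|=W(n_0+3)=O(4^LH)$ are immediate.

## D Verifying the Assumptions

**Lemma D.1 (Reversibility).** *Instances in $\mathcal M_{\rm rev}$ satisfy (1). Instances in $\mathcal M_\eta$ are $\eta$-reversible.*

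**Proof.** Copying divides every flow by $W^2$, so we may work with latent states. By stationarity, $\Phi^-(z,a,x)=\Phi^+(x,a^\dagger,z)$. The first claim follows from $c'=c$.

For the second, $c$ and $\bar c$ differ only in junction rows. There,
$$\frac{|c-\bar c|}{\bar c}\le\max\Big\{\frac{2v}{1/2-v},\ 2|\chi_l|\Big\}\le\frac\eta2.$$
Hence $|c-\bar c|\le\eta\min(c,\bar c)$, which covers both actions. ∎

**Lemma D.2 (Realizability).** *Let $\bar\theta=\gamma/(2-\gamma)$. Then*
$$V^\star(z)=\frac H2+\frac{\mathbf 1\{z=X\}-\mathbf 1\{z=Y\}}8+i\xi G(z)\quad(z\ne o),\qquad V^\star(o)=\frac H2+\max\{0,\ i\xi\bar\theta G_0\}.$$
*Moreover, $Q^\star(s,a)$ depends only on $i$, $a$ and the color of $s$.*

**Proof.** Let $V$ be the stated function. We check the Bellman optimality equation.

*Forward action, $z\ne o$.* Every row of $\bar P$ gives $X$ and $Y$ equal probability, and $G=\mathbf 1_Z+\gamma\bar PG$. Hence $V=R(\cdot,\rightarrow)+\gamma\bar PV$. The true forward kernel differs from $\bar P$ only at junctions. There, the expected next value changes by
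$$b\Big[2v(1-\lambda)\,i\xi\,\big(G_{l+1}-G_{\max(l-1,0)}\big)-\lambda\chi_l/4\Big],$$
which is zero by (5).

*Backward action, $z\ne o$.* All values of $V$ lie within $\frac16$ of $H/2$. The backward action is worth at most $\gamma(H/2+\frac16)\le H/2-\frac13$, so it is suboptimal.

*Decision state.* With $y=V(o)-H/2$, the equation reads $y=\max\{\gamma y,\ \gamma(y+i\xi G_0)/2\}$. The stated value solves it.

Thus $V=V^\star$. It does not depend on the bit, so replacing $c'=c$ by $\bar c$ leaves $Q^\star$ unchanged. At $(l,j,b)$ with $j\ge1$, the backward action leads to $(l,j-1,b)$, $X$ and $Y$ with probabilities $\frac1{33},\frac{16}{33},\frac{16}{33}$. Its value is therefore also independent of $b$. ∎

We take $\mathcal F$ to consist of these two $Q$-functions, one for each sign $i$.

**Lemma D.3 (Concentrability).** *Every instance has $C\le4H\Lambda=O(H^3)$.*

**Proof.** Let $\alpha=(1-\lambda)^{1/(k+1)}$, so $\frac12\le\alpha\le1-1/H$. Define
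$$\varphi(l,j,-1)=\alpha^j\beta^l,\qquad\varphi(l,j,+1)=2\alpha^j\beta^l,\qquad\varphi(Z)=\beta^N,$$
and $\varphi=0$ on $\{X,Y,o\}$. Every ladder state has $\frac12\le w\varphi\le2$. We claim that for all $z$ and $a$,
$$\mathbb E_{x\sim P(z,a)}\varphi(x)\le\alpha\varphi(z)+2.\tag{6}$$

- *Forward in a corridor.* The left side equals $\alpha\varphi(z)$. Forward from $Z$, it is zero.
- *Forward at $(l,k,-1)$.* Since $q_{-1}\beta+(1-q_{-1})/\beta=1$, for $l\ge1$ the left side is $(1-\lambda)\beta^l=\alpha\varphi(z)$. For $l=0$ it is at most $\beta\le2$.
- *Forward at $(l,k,+1)$.* It is at most $(1-\lambda)\beta^{l+1}\le\alpha\varphi(z)$.
- *Backward from a ladder state.* There are at most four ladder predecessors $x$, each with $c'(x,z)\varphi(x)\le w(x)\varphi(x)\le2$. The column sum at $z$ is at least $32w(z)$. So the left side is at most $1/(4w(z))\le\varphi(z)/2$.
- *From a hub or from $o$.* From a hub it is at most $32n_0/(2U)\le1$. From $o$ it is at most $1$.

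This proves (6). Applying it to the stationary log gives $\mathbb E_m\varphi\le2/(1-\alpha)$. By induction, the same bound holds at every time under every policy, and $2/(1-\alpha)\le2H$.

By Markov's inequality, a ladder state $z$ has probability at most $4Hw(z)$ at any time, while $\mu(z,a)\ge w(z)/\Lambda$. The other three states have $\mu(z,a)\ge U/\Lambda$. Under every policy the current copy is uniform given the latent state, so these ratios carry over to observed states. ∎

## E Completing the Proof

Let $\mathbb P_i$ be the law of the dataset under sign $i$, with uniformly random bijections.

**Lemma E.1.** *In both parts of Theorem 1.3, $D_{\rm TV}(\mathbb P_{+1},\mathbb P_{-1})\le\frac12$.*

**Proof.** The dataset contains at most $2^L$ states. Define the *colored data* by replacing each state with its color.

*Reduction to colors.* Condition on the latent data. With probability at least $1-4^L/(2W)=15/16$, no copy occurs twice. On that event, the names form a uniformly random sequence of distinct names with the required colors. So $\mathbb P_i$ is within $1/16$ of a fixed randomized function of the colored data.

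It remains to show that the two laws of the colored data are within $3/8$. We use the bound
$$m(Z)\le36\,w(Z)/\Lambda\le\beta^{-N}\le e^{-4L}\le17^{-L}.$$

*Single transitions in $\mathcal M_{\rm rev}$.* The sign enters the flows only through the terms $b\chi_l$. These cancel when we sum over $b$. The colored tuples can therefore be coupled to agree unless one of them starts at $Z$. This has probability at most $2^L17^{-L}$.

*Trajectories in $\mathcal M_\eta$.* A *sojourn* is a maximal stretch of hidden colors. It stays within one corridor and keeps one bit. It can begin in four ways:

1. at time zero;
2. by a forward step from a hub;
3. by a backward step into a junction;
4. by a forward step from position $0$.

In the first three cases the bit is uniform given the colored history. The third case uses $c'=\bar c$. In the fourth case the history determines the bit. The probabilities of actions and of moves within a sojourn do not depend on the bit. So the bit keeps this conditional law until the sojourn ends.

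Call a colored history *exposed* if it contains $Z$, or if it contains a sojourn of the fourth kind that reaches position $k$. Given an unexposed history, the law of the next action, reward and color does not depend on $i$. Indeed, away from $Z$ the sign matters only for the forward action at a junction. There the bit is uniform, so the terms $b\chi_l$ cancel. The two colored processes can therefore be coupled to agree until exposure.

A hidden state $z$ has total outgoing flow $34w(z)$, of which at most $2w(z)$ continues the sojourn. Going from position $1$ to position $k$ needs at least $L$ consecutive continuing steps. This has probability at most $17^{-L}$. By stationarity and a union bound over the logged times, exposure has probability at most $2\cdot2^L17^{-L}\le3/8$. ∎

**Proof of Theorem 1.3.** Lemmas D.1–D.3 establish the structural claims.

Start a policy $\pi$ at a uniform copy of $o$. Let $\tau$ be its arrival time at $E_0$, and put $\theta(\pi)=\mathbb E\gamma^\tau$. This number depends only on $\pi$, and not on the instance. Each step leaves $o$ with probability at most $\frac12$, so $0\le\theta(\pi)\le\bar\theta$.

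The reward is $\frac12$ at every step before $\tau$. By Lemma D.2, the value of $\pi$ from this start is at most $H/2+i\xi G_0\theta(\pi)$. Since $V^\star\ge V^\pi$ at every other state,
$$J(\pi^\star)-J(\pi)\ \ge\ m(o)\,\xi G_0\cdot\begin{cases}\bar\theta-\theta(\pi),&i=+1,\\ \theta(\pi),&i=-1.\end{cases}$$
Average over the sign, the bijections and the data. The expected suboptimality of any algorithm is at least
$$\tfrac12\,m(o)\,\xi G_0\,\bar\theta\,\big(1-D_{\rm TV}(\mathbb P_{+1},\mathbb P_{-1})\big).$$
We have $m(o)\ge\frac15$, $G_0\ge\frac12$ and $\bar\theta\ge\frac12$. By Lemma E.1, the bound is at least $\xi/80=\eta/10240$. Some instance attains at least this average. ∎
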